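# Optimal Selective Sampling without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Known selective samplers that control both regret and queries on arbitrary instance sequences need the label means to lie in a given class of functions, or very close to it. We remove this requirement for every symmetric convex class, and thus for every norm regularizer. If the class has eluder dimension $d$ at the scale of the margin $\varepsilon$, our sampler asks for $\widetilde O(d/\varepsilon^2)$ labels, whatever the labels are. Its regret on the rounds of margin at least $\varepsilon$ is $\widetilde O((d+C)/\varepsilon)$, where $C$ is the unknown squared distance of the label means from the class. We prove a matching lower bound on the queries for each such class, valid even when $C=0$. For kernels we give an efficient version that needs no bound on the norm of the target. For linear functions with uniformly bounded model error we determine the minimax trade-off between regret and queries, up to logarithmic factors.

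## 1. Introduction

A selective sampler classifies a stream of instances and sees a label only when it asks for it. One would like it to predict almost as well as a fully supervised learner while the number of its requests grows only polylogarithmically with the length of the stream.

Samplers based on regularized least squares (RLS), such as BBQ (Cesa-Bianchi et al., 2009) and DGS (Dekel et al., 2010), achieve this on arbitrary instances when the label means are linear and bounded away from zero. Orabona & Cesa-Bianchi (2011) extended them in two directions. To weaken the noise model, they allowed targets of unknown norm in the RKHS of a universal kernel. To use regularizers other than the Euclidean one, they coupled a gradient-based classifier with an RLS query rule. However, the target must still belong to the RKHS, its norm enters the regret of their DGS-Mod algorithm exponentially, and the query bound takes no account of the regularizer.

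The best general result we know is due to Sekhari et al. (2023). For an exactly specified class of eluder dimension $d$, on which online regression has regret $\mathrm{Reg}$, they use $\widetilde O(\mathrm{Reg}\cdot d/\varepsilon^2)$ queries at margin $\varepsilon$. The factor $\mathrm{Reg}$ is of order $d$ for linear functions and is polynomial in the horizon for typical nonparametric classes. Their lower bound involves a different quantity, the star number.

Much less is known when the model is wrong. Learners that certify each prediction amplify a uniform model error, in general by a factor $\sqrt d$ (Szita & Szepesvári, 2011; Du et al., 2020; Lattimore et al., 2020). The worst-case samplers of Cesa-Bianchi et al. (2006) have no query bound. Label efficient prediction (Cesa-Bianchi et al., 2005) has a regret bound of order $T/\sqrt N$ with $N$ labels in $T$ rounds. Online active regression (Chen et al., 2022) bounds the error in terms of the residual, which includes the label noise. Agnostic and corruption-robust active learners (Beygelzimer et al., 2010; Chen et al., 2021) need i.i.d. instances.

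In this work both the instances and the label means are arbitrary. Our results are the following.

1. For every symmetric convex class we give a sampler with $\widetilde O(d/\varepsilon^2)$ queries and large-margin regret $\widetilde O((d+C)/\varepsilon)$. The model error $C$ is unknown to the algorithm and is not multiplied by the dimension (Theorem 1).

2. For every such class, order $d/\varepsilon^2$ queries are necessary even if the model is exact (Theorem 4). This determines the label complexity of each regularizer, up to a factor $\ln^2T$ and a constant in the scale at which $d$ is measured. It also shows that dropping the noise model costs essentially no labels.

3. For kernels, the same scheme runs on polylogarithmically many RLS estimates. Its bounds are linear in the unknown squared norm of the comparator and linear in the log-determinant (Theorem 2).

4. Suppose the means are within $\zeta$ of a linear function on $\mathbb R^d$, where $\varepsilon/\sqrt d\lesssim\zeta\lesssim\varepsilon$. Then the minimax regret at margin $\varepsilon$ with $N\gtrsim d/\varepsilon^2$ labels is $\widetilde\Theta\big(d/\varepsilon+\zeta^2dT/(\varepsilon^3N)\big)$ (Theorems 3 and 5).

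Our bounds hold in expectation, for a known horizon, on streams that are fixed in advance. This is the adversary of BBQ. The bounds of Dekel et al. (2010) and Sekhari et al. (2023) also cover adaptively chosen instances, and ours do not. We claim computational efficiency only for the kernel algorithm.

## 2. Preliminaries

A *stream* consists of instances $x_1,\dots,x_T$ from a set $\mathcal X$ and numbers $\Delta_1,\dots,\Delta_T\in[-1,1]$, with $T\ge8$. The labels $Y_t\in\{-1,+1\}$ are independent, with $\mathbb E\,Y_t=\Delta_t$. No relation between $x_t$ and $\Delta_t$ is assumed, and taking $\Delta_t=\pm1$ gives an arbitrary deterministic label sequence. At round $t$ the learner sees $x_t$, predicts $\widehat y_t$, and may then query $Y_t$.

We write $\{\cdot\}$ for the indicator of an event and set $[z]_c=\max(|z|-c,0)$. Let $N_T$ be the expected number of queries, and let $T_\varepsilon$ be the number of rounds with $|\Delta_t|<\varepsilon$. The regret against the Bayes predictions $\mathrm{sgn}(\Delta_t)$ is

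$$R_T=\mathbb E\sum_t|\Delta_t|\{\widehat y_t\Delta_t<0\}\le\varepsilon T_\varepsilon+R_T^\varepsilon ,$$

where $R_T^\varepsilon$ is the part of the sum coming from the rounds with $|\Delta_t|\ge\varepsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Throughout, $\mathcal F$ is a convex class of real functions on $\mathcal X$, with $\mathcal F=-\mathcal F$ and $\sup_{f\in\mathcal F}f(x)<\infty$ for each $x$. A stream is *well specified* if $\Delta_t=f(x_t)$ for some $f\in\mathcal F$ and all $t$.

Let $\dim(\varepsilon)$ be the largest $n$ for which there are $z_1,\dots,z_n\in\mathcal X$ and $f_1,\dots,f_n\in\mathcal F$ with

$$f_i(z_i)\ge\varepsilon\qquad\text{and}\qquad\sum_{s<i}f_i(z_s)^2\le\varepsilon^2\qquad\text{for all }i. \tag{1}$$

Up to a constant in the scale, this is the eluder dimension of Russo & Van Roy (2013). Rescaling the $f_i$ shows that it is nonincreasing in $\varepsilon$.

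For example, take any norm on $\mathbb R^d$, instances in the dual unit ball, and linear functions of norm at most $U\ge1$. An Auerbach basis gives $\dim(\varepsilon)\ge d$ for $\varepsilon\le1$. John's theorem and the Euclidean bound of Russo & Van Roy give $\dim(\varepsilon)=O(d\ln(2dU/\varepsilon))$.

The first lemma is a variant of their counting argument.

**Lemma 1.** *Suppose $\sum_{s<i}f_i(z_s)^2\le c$ for $i=1,\dots,n$, and let $0<\theta\le1$. There is a subsequence of length at least $\theta n/4$ along which the corresponding sums are at most $\theta c$.*

*Proof.* Keep each index independently with probability $\theta/2$. Given that $i$ is kept, its sum over the kept predecessors is at most $\theta c$ with probability at least $1/2$, by Markov's inequality. The kept indices with this property form a valid subsequence, and its expected length is at least $\theta n/4$. □

We say that $z_1,\dots,z_n$ *$(\varepsilon,\theta)$-cover* $x$ if there is $a\in\mathbb R^n$ with

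$$\|a\|^2\le\theta\qquad\text{and}\qquad\sup_{f\in\mathcal F}\Big|f(x)-\sum_sa_sf(z_s)\Big|\le\varepsilon . \tag{2}$$

This test takes the place of the variance test of BBQ, and it does not look at labels. We analyze it through the duality that underlies minimax linear estimation (Ibragimov & Khas'minskii, 1985; Donoho, 1994).

**Lemma 2.** *Let $0<\theta\le1$. In any sequence, at most $4\dim(\varepsilon)/\theta$ points are not $(\varepsilon,\theta)$-covered by their predecessors.*

*Proof.* Suppose $x$ is not covered by $z_1,\dots,z_n$, and let $f(z)=(f(z_s))_{s\le n}$. By the symmetry of $\mathcal F$ and the minimax theorem,

$$\varepsilon<\min_{\|a\|^2\le\theta}\ \sup_{f\in\mathcal F}\big(f(x)-a^\top f(z)\big)=\sup_{f\in\mathcal F}\big(f(x)-\sqrt\theta\,\|f(z)\|\big).$$

Take $f$ with $f(x)>\varepsilon+\sqrt\theta\|f(z)\|$ and multiply it by $\varepsilon/f(x)$. The resulting function is in $\mathcal F$, equals $\varepsilon$ at $x$, and has $\|f(z)\|^2\le\varepsilon^2/\theta$. If there are $m$ uncovered points, Lemma 1 extracts from them a sequence of length at least $\theta m/4$ that satisfies (1). □

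**Lemma 3.** *Let $\varepsilon\le1$, and let $\xi$ be centered and subgaussian with variance proxy $\sigma^2=\varepsilon^2/(2\ln T)$. Then $\mathbb E[\xi]_\varepsilon^2\le1/T$.*

*Proof.* The expectation equals $\int_0^\infty2s\,\mathbb P(|\xi|>\varepsilon+s)\,ds$. This is at most $\int_0^\infty4s\,e^{-(\varepsilon^2+s^2)/(2\sigma^2)}ds=4\sigma^2/T\le1/T$. □

## 3. A cascade of subsamples

A sampler that queries exactly when it is uncertain lets a few predetermined labels decide many predictions. In this section we build one whose components each learn from a uniform subsample of their own input.

A *stage* with accuracy $\varepsilon$ and rate $p$ is an online procedure run on a subsequence of the stream. On receiving $x_t$, it decides whether to *accept* it. If it does, we set $A_t=1$ and the stage computes an estimate $\widehat\Delta_t$. Otherwise $A_t=0$. An independent coin $Z_t$ with $\mathbb P(Z_t=1)=p$ is then tossed, and the stage receives $Y_t$ if and only if $Z_t=1$.

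We will construct stages that satisfy, for all $\varepsilon,p\in(0,1]$ and on every fixed subsequence,

$$\mathbb E\sum_tZ_t(1-A_t)\le\frac{q(\varepsilon)}{\varepsilon^2},\qquad\mathbb E\sum_tA_t\big[\widehat\Delta_t-\Delta_t\big]_{6\varepsilon}^2\le B(\varepsilon). \tag{3}$$

Here $q,B\ge1$ are nonincreasing functions that may depend on the stream. The difficulty is that $B$ must not depend on $p$, whereas learning from a fraction $p$ of the labels normally costs a factor $1/p$.

Algorithm 1 arranges the stages in a grid. Levels with disjoint samples go back to Auer (2002). The doubling rates are an online analogue of repeated halving in matrix sampling (Cohen et al., 2015).

**Algorithm 1** The cascade sampler

```
Parameter: 0 < ε_0 ≤ 1
Initialization: J = ⌈log2 T⌉, L = ⌈log2(14/ε_0)⌉.
  For l = 1..L and j = 0..J, stage (l,j) has
  accuracy ε_l = 2^(-l) and rate p_j = 2^(j-J).
for each round t = 1,...,T do
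  for l = 1,...,L do
    for j = 0,...,J do
      Give x_t to stage (l,j) and toss its coin
      if the coin is 1 then
        Predict +1, query Y_t for this stage only, end the round
      else if the stage accepts and |estimate| > 7 ε_l then
        Predict the sign of the estimate, end the round
      else if the stage accepts then
        Leave the inner loop (the round "passes" level l)
  if the round has passed level L then predict +1
```

**Lemma 4.** *Assume (3). Let $\varepsilon\in[\varepsilon_0,1]$, $q=q(\varepsilon/28)$ and $B=B(\varepsilon/28)$. Then Algorithm 1 satisfies*

$$R_T^\varepsilon=O\Big(\frac{(q+B)\ln T}{\varepsilon}\Big),\qquad N_T\le T_\varepsilon+O\Big(\frac{(q+B)\ln T}{\varepsilon^2}\Big),\qquad N_T=O\Big(\frac{q(\varepsilon_0/28)\ln T}{\varepsilon_0^2}\Big).$$

*The unqueried rounds contribute $O(B\ln T/\varepsilon)$ to $R_T^\varepsilon$.*

*Proof.* Each label goes to at most one stage, which is chosen before the label is seen. The law of the run is therefore unchanged if every stage has its own independent copy of the label sequence. The input of a stage is then a function of the coins and labels of the stages that precede it in the loops. Conditioning on those variables fixes the input, so (3) applies to every stage.

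Fix a level $l$. Stage $0$ makes at most $p_0T\le1$ queries in expectation. Stage $j+1$ receives only rounds that stage $j$ did not accept. Summing over the input of stage $j$, the expected number of queries of stage $j+1$ is at most

$$2p_j\,\mathbb E\sum_t(1-A_t)=2\,\mathbb E\sum_tZ_t(1-A_t)\le 2q(\varepsilon_l)/\varepsilon_l^2 .$$

Hence level $l$ makes at most $3Jq(\varepsilon_l)/\varepsilon_l^2$ queries in expectation. Summing over $l\le L$ proves the third bound.

Let $D_{t,l}=[\widehat\Delta_t-\Delta_t]_{6\varepsilon_l}$ if level $l$ uses an estimate $\widehat\Delta_t$ at round $t$, and let $D_{t,l}=0$ otherwise. Since stage $J$ always queries, $\mathbb E\sum_tD_{t,l}^2\le JB(\varepsilon_l)$.

Choose $m\le L$ with $\varepsilon/28<\varepsilon_m\le\varepsilon/14$. A round with $|\Delta_t|\ge\varepsilon$ that is mispredicted or queried falls into at least one of three cases.

(a) A level $l\le m$ predicts with an estimate of the wrong sign. Then $D_{t,l}\ge|\Delta_t|+\varepsilon_l$, so $|\Delta_t|\le D_{t,l}^2/\varepsilon_l$.

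(b) The round passes a level $l\le m$ although $|\Delta_t|\ge14\varepsilon_l$. Then $D_{t,l}\ge|\Delta_t|-13\varepsilon_l\ge\max(\varepsilon_l,|\Delta_t|/14)$, so $|\Delta_t|\le14D_{t,l}^2/\varepsilon_l$. This case includes the rounds that pass level $m$.

(c) The round is queried at a level $l\le m$, and (b) does not hold. Then $|\Delta_t|\le28\varepsilon_l$.

Cases (a) and (b) cover all the unqueried mistakes, and they cost at most $15JB\sum_{l\le m}1/\varepsilon_l=O(JB/\varepsilon)$. Case (c) costs at most $\sum_{l\le m}28\varepsilon_l\cdot3Jq/\varepsilon_l^2=O(Jq/\varepsilon)$.

Finally, levels $1,\dots,m$ make $O(Jq/\varepsilon^2)$ queries. A round queried at a later level has either $|\Delta_t|<\varepsilon$ or $D_{t,m}\ge\varepsilon_m$. The expected number of such rounds is at most $T_\varepsilon+JB/\varepsilon_m^2$. □

## 4. An algorithm for any regularizer

The natural stage for $\mathcal F$ accepts $x_t$ when the sampled instances cover it, and returns $\sum_sa_sY_s$. This works when the model is exact. Otherwise the model errors $\zeta_s$ of the sampled labels enter every estimate through $\sum_sa_s\zeta_s$, and bounding this term by Cauchy–Schwarz loses a factor of the dimension.

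We instead treat every possible correction of the sampled labels as an expert. Under a Gaussian prior, the right correction has a cost proportional to the sum of the sampled $\zeta_s^2$, whose mean is $p\sum_t\zeta_t^2$. This factor $p$ cancels the factor $1/p$ that is paid for learning from a subsample.

For this we need an aggregation rule that ignores errors of order $\varepsilon$. Let $P$ be a prior on experts $g$, and set

$$W_1(g)=1,\qquad\psi(z)=\mathrm{sgn}(z)\,[z]_{3\varepsilon}.$$

On a round with $A_t=1$, expert $g$ forecasts $v_t(g)\in[-1,1]$. We let $\widehat\Delta_t$ be the smallest solution in $[-1,1]$ of

$$\mathbb E_{g\sim P}\Big[W_t(g)\,\psi\big(v_t(g)-\widehat\Delta_t\big)\Big]=0. \tag{4}$$

A solution exists because the left side is continuous, nonnegative at $-1$ and nonpositive at $1$. The weights change only when $A_tZ_t=1$, in which case

$$W_{t+1}(g)=W_t(g)\Big(1+\tfrac1{16}\,\psi\big(v_t(g)-\widehat\Delta_t\big)\big(Y_t-\widehat\Delta_t\big)\Big). \tag{5}$$

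This is a Prod update (Cesa-Bianchi et al., 2007) with a dead zone. The choice (4) follows defensive forecasting (Vovk et al., 2005).

**Lemma 5.** *Let $g^*$ be a random expert such that, for each $t$, the pair $(Z_t,Y_t)$ is independent of $(A_t,\widehat\Delta_t,v_t(g^*))$. Let $Q$ be the conditional law of $g^*$ given the whole run. Then*

$$\mathbb E\sum_tA_t\big[\widehat\Delta_t-\Delta_t\big]_{6\varepsilon}^2\le6\,\mathbb E\sum_tA_t\big[v_t(g^*)-\Delta_t\big]_{3\varepsilon}^2+\frac{128}p\,\mathbb E\,\mathrm{KL}(Q\|P).$$

*Proof.* The factor in (5) lies in $[3/4,5/4]$, and (4) shows that $\mathbb E_PW_t=1$ at all times. If $W$ denotes the final weights, the Donsker–Varadhan inequality gives

$$\mathbb E\ln W(g^*)\le\mathbb E\,\mathrm{KL}(Q\|P).$$

Write $v_t=v_t(g^*)$, $\psi_t=\psi(v_t-\widehat\Delta_t)$ and $e_t=[v_t-\Delta_t]_{3\varepsilon}$. We use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the bound $(Y_t-\widehat\Delta_t)^2\le4$, and independence. These give

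$$\mathbb E\ln W(g^*)\ge\frac p{16}\,\mathbb E\sum_tA_t\Big(\psi_t(\Delta_t-\widehat\Delta_t)-\frac{\psi_t^2}4\Big).$$

Now $\psi_t(v_t-\widehat\Delta_t)=|\psi_t|(|\psi_t|+3\varepsilon)$ and $|v_t-\Delta_t|\le3\varepsilon+e_t$. Therefore

$$\psi_t(\Delta_t-\widehat\Delta_t)\ge\psi_t^2-|\psi_t|e_t\ge\tfrac12\psi_t^2-\tfrac12e_t^2 .$$

Combining the three displays,

$$\mathbb E\sum_tA_t\psi_t^2\le2\,\mathbb E\sum_tA_te_t^2+\frac{64}p\,\mathbb E\,\mathrm{KL}(Q\|P).$$

The claim follows from $[\widehat\Delta_t-\Delta_t]_{6\varepsilon}^2\le(|\psi_t|+e_t)^2\le2\psi_t^2+2e_t^2$. □

Algorithm 2 is the resulting stage. Its parameter $k$ buys additional robustness with additional labels.

**Algorithm 2** The stage for the class $\mathcal F$, with accuracy $\varepsilon$

```
Parameter: k ≥ 1
Initialization: θ = ε²/(4k ln T), S = ∅,
  experts g in R^T with prior P = N(0, kI)
for each received instance x_t do
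  if (x_s : s in S) (ε,θ)-cover x_t then
    Accept, and let a_t be the vector of least norm satisfying (2)
    v_t(g) = sum over s in S of a_{t,s}(Y_s + g_s), clipped to [-1,1]
    Compute the estimate by (4)
  if Z_t = 1 then
    Add t to S; if x_t was accepted, update the weights by (5)
```

To state the guarantee, define

$$d_\varepsilon=1+\dim(\varepsilon/28),\qquad C_\varepsilon=\inf_{f\in\mathcal F}\sum_{t=1}^T\Big(\big[\Delta_t-f(x_t)\big]_{\varepsilon/28}^2+\frac{(\Delta_t-f(x_t))^2}k\Big).$$

**Theorem 1.** *Run Algorithm 1 with the stages of Algorithm 2. On every stream,*

$$N_T=O\Big(\frac{k\,d_{\varepsilon_0}\ln^2T}{\varepsilon_0^2}\Big).$$

*Moreover, simultaneously for all $\varepsilon\in[\varepsilon_0,1]$,*

$$R_T^\varepsilon=O\Big(\frac{k\,d_\varepsilon\ln^2T+C_\varepsilon\ln T}{\varepsilon}\Big),\qquad N_T\le T_\varepsilon+O\Big(\frac{k\,d_\varepsilon\ln^2T+C_\varepsilon\ln T}{\varepsilon^2}\Big).$$

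*Proof.* We verify (3) for a stage of accuracy $\varepsilon$ and rate $p$. Lemma 2, applied to the sampled instances, gives the first inequality with $q(\varepsilon)=1+16k\dim(\varepsilon)\ln T$.

For the second, fix $f\in\mathcal F$ and set $\zeta_t=\Delta_t-f(x_t)$. We shift the prior, as in PAC-Bayes margin bounds (Langford & Shawe-Taylor, 2002). Draw $G\sim P$ independently of the run and put

$$g_s^*=G_s-Z_s\zeta_s ,$$

with $Z_s=0$ outside the input of the stage. The forecast $v_t(g^*)$ depends only on $G$ and on earlier rounds, so Lemma 5 applies. The law $Q$ is a translate of $P$, and

$$\mathbb E\,\mathrm{KL}(Q\|P)=\mathbb E\sum_s\frac{Z_s\zeta_s^2}{2k}\le\frac p{2k}\sum_{t=1}^T\zeta_t^2 .$$

On an accepted round, the error of $v_t(g^*)$ before clipping is

$$\Big(\sum_sa_{t,s}f(x_s)-f(x_t)\Big)-\zeta_t+\xi_t,\qquad\text{where }\ \xi_t=\sum_sa_{t,s}(Y_s-\Delta_s+G_s).$$

The first term is at most $\varepsilon$ in absolute value, and clipping does not increase the error. Hence

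$$[v_t(g^*)-\Delta_t]_{3\varepsilon}\le[\zeta_t]_\varepsilon+[\xi_t]_\varepsilon .$$

The coins determine $A_t$ and $a_t$. Given the coins, $\xi_t$ is centered and subgaussian with variance proxy $(1+k)\theta\le\varepsilon^2/(2\ln T)$. Lemmas 3 and 5 now give

$$\mathbb E\sum_tA_t\big[\widehat\Delta_t-\Delta_t\big]_{6\varepsilon}^2\le12+12\sum_{t=1}^T[\zeta_t]_\varepsilon^2+\frac{64}k\sum_{t=1}^T\zeta_t^2 .$$

Let $B(\varepsilon)$ be the infimum of the right side over $f$. Then $B(\varepsilon/28)\le12+64C_\varepsilon$, and Lemma 4 completes the proof. □

With $k=1$ and $\varepsilon_0=1/T$, the algorithm adapts to the margin and to the model error. On well-specified streams, its query bound is that of Sekhari et al. (2023) with the factor $\mathrm{Reg}$ removed.

At the other extreme, take deterministic labels $y_t$ and $k=\varepsilon_0=1$. The sampler then makes $O(d_1\ln^2T)$ queries, and its expected number of mistakes is

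$$O\Big(d_1\ln^2T+\ln T\,\inf_{f\in\mathcal F}\sum_t(y_t-f(x_t))^2\Big).$$

Up to the logarithm, the dependence on the model error cannot be improved, even with all the labels. If $n$ of the means are independent uniform elements of $\{-\varepsilon,\varepsilon\}$ and the others are zero, then $f=0$ has squared error $C=n\varepsilon^2$, and every learner has expected regret $C/(2\varepsilon)$.

## 5. An efficient RLS algorithm

Rule (4) involves a high-dimensional integral. When the instances lie in a Hilbert space, possibly through a kernel, an identity for ridge regression can replace it.

**Lemma 6.** (Zhdanov & Kalnishkan, 2013) *Let $(x_t,b_t)$ be any finite sequence with $b_t\in\mathbb R$, and let $p>0$. Set $M_t=pI+\sum_{s<t}x_sx_s^\top$ and $\mu_t=x_t^\top M_t^{-1}\sum_{s<t}b_sx_s$. Then*

$$\sum_t\frac{(b_t-\mu_t)^2}{1+x_t^\top M_t^{-1}x_t}=\min_u\Big(p\|u\|^2+\sum_t(b_t-u^\top x_t)^2\Big).$$

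The *RLS stage* uses its sampling rate $p$ as the regularization parameter. It computes

$$M_t=pI+\sum_{s<t}Z_sx_sx_s^\top,\qquad r_t=x_t^\top M_t^{-1}x_t,\qquad\widehat\Delta_t=x_t^\top M_t^{-1}\sum_{s<t}Z_sY_sx_s ,$$

and accepts when $r_t\le\theta$, where $\theta=\varepsilon^2/(2\ln T)$. Define

$$\gamma=1+\ln\Big|I+\sum_{t=1}^Tx_tx_t^\top\Big|,\qquad K=\min_u\Big(\|u\|^2+\sum_{t=1}^T(\Delta_t-u^\top x_t)^2\Big).$$

**Theorem 2.** *Run Algorithm 1 with RLS stages. On every stream, $N_T=O(\gamma\ln^2T/\varepsilon_0^2)$. Moreover, simultaneously for all $\varepsilon\in[\varepsilon_0,1]$,*

$$R_T^\varepsilon=O\Big(\frac{\gamma\ln^2T+K\ln T}{\varepsilon}\Big),\qquad N_T\le T_\varepsilon+O\Big(\frac{\gamma\ln^2T+K\ln T}{\varepsilon^2}\Big).$$

*Proof.* We work in the span of the instances and again verify (3). Since $r_t>\theta$ implies $\ln(1+r_t)\ge\theta/2$,

$$\sum_tZ_t(1-A_t)\le\frac2\theta\sum_tZ_t\ln(1+r_t)=\frac2\theta\ln\Big|I+\frac1p\sum_tZ_tx_tx_t^\top\Big|.$$

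By concavity of the log-determinant, the expectation is at most $2\gamma/\theta$. So we can take $q=4\gamma\ln T$.

Let $\mu_t$ be the estimate obtained by replacing each $Y_s$ with $\Delta_s$. Apply Lemma 6 to the sampled pairs $(x_t,\Delta_t)$ and take expectations. Since $r_t\le1$ on accepted rounds, and $Z_t$ is independent of $(A_t,\mu_t)$, we get

$$\frac p2\,\mathbb E\sum_tA_t(\Delta_t-\mu_t)^2\le pK .$$

Given the coins, $\widehat\Delta_t-\mu_t$ is centered and subgaussian with variance proxy $\sum_{s<t}Z_s(x_t^\top M_t^{-1}x_s)^2\le r_t$. We also have $[\widehat\Delta_t-\Delta_t]_{6\varepsilon}\le|\mu_t-\Delta_t|+[\widehat\Delta_t-\mu_t]_\varepsilon$. By Lemma 3 we can take $B=4K+2$, and Lemma 4 applies. □

In $\mathbb R^d$, each stage takes $O(d^2)$ time per round. In dual variables, a round takes time quadratic in the number of stored examples.

We now compare with Orabona & Cesa-Bianchi (2011). If $\Delta_t=u^\top x_t$, then $K\le\|u\|^2$, so our regret is linear in the unknown $\|u\|^2$. Their bound for DGS-Mod is exponential in this quantity, and their bound for BBQ contains $\|u\|^{2/\kappa}$ at the price of a factor $T^\kappa$ in the queries. Our query bound has one power of the log-determinant where DGS-Mod has two, although our determinant involves all the instances and theirs only the queried ones. Finally, the means need not come from the RKHS. For a universal kernel on a compact domain and any continuous regression function, uniform approximation gives $K=o(T)$.

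## 6. A hybrid algorithm

The predictions made on queried rounds have no effect on Algorithm 1. As in the hybrid of Orabona & Cesa-Bianchi (2011), we can therefore hand these rounds to any supervised online classifier. One such choice removes the term $kd_\varepsilon$ from the regret.

**Theorem 3.** *Fix $\varepsilon=\varepsilon_0$, and let $\mathcal G$ be a finite $\varepsilon/28$-net of $\mathcal F$ in the uniform norm. The predictions of the sampler of Theorem 1 on queried rounds can be changed so that, on every stream,*

$$R_T^\varepsilon=O\Big(\frac{\ln|\mathcal G|+(1+C_\varepsilon)\ln T}{\varepsilon}\Big),\qquad N_T=O\Big(\frac{k\,d_\varepsilon\ln^2T}{\varepsilon^2}\Big).$$

*Proof.* On the queried rounds, run (4) and (5) with accuracy $\varepsilon/28$, rate $p=1$, and the uniform prior on the clipped functions of $\mathcal G$. Predict with the sign of the estimate.

The decision to query is made before $Y_t$ is seen. So Lemma 5 applies, with $A_t$ the query indicator and $g^*$ the element of $\mathcal G$ closest to any given $f\in\mathcal F$. It yields

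$$\mathbb E\sum_tA_t\big[\widehat\Delta_t-\Delta_t\big]^2_{6\varepsilon/28}\le6C_\varepsilon+128\ln|\mathcal G| .$$

A wrong sign on a round with $|\Delta_t|\ge\varepsilon$ adds at least $\Delta_t^2/4\ge\varepsilon|\Delta_t|/4$ to this sum. The unqueried rounds are covered by the last claim of Lemma 4. □

We apply this to linear functions. Let $\mathcal X=[-1,1]^d$ with $d\ge2$, and let $\mathcal F$ consist of the functions $u^\top x$ with $\|u\|_2\le d$. Both $d_\varepsilon$ and $\ln|\mathcal G|$ are then $O(d\ln(d/\varepsilon))$. Call a stream *$(\varepsilon,\zeta)$-linear* if $T_\varepsilon=0$ and some $f\in\mathcal F$ satisfies $|\Delta_t-f(x_t)|\le\zeta$ for all $t$.

For $\zeta\le\varepsilon/28$, such streams have $C_\varepsilon\le\zeta^2T/k$. Suppose the budget $N$ is at least a suitable constant times $d_\varepsilon\ln^2T/\varepsilon^2$. Choosing $k$ of order $\varepsilon^2N/(d_\varepsilon\ln^2T)$ gives $N_T\le N$ and

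$$R_T=\widetilde O\Big(\frac d\varepsilon+\frac{\zeta^2dT}{\varepsilon^3N}\Big). \tag{6}$$

## 7. Lower bounds

We use two standard facts. The KL divergence from a label of mean $\mu$ to one of mean $\nu$ is at most $(\mu-\nu)^2/(1-\nu^2)$. The divergence between two runs on the same instances is the sum of these divergences over the queried rounds, in expectation under the first run.

Our first bound holds for each class separately.

**Theorem 4.** *Let $\mathcal F$ be any symmetric convex class, let $\varepsilon\le1/8$, and let $1\le n\le\min(\dim(8\varepsilon),T)$. If a sampler has $R_T^\varepsilon\le\varepsilon T/(4n)$ on all well-specified streams, then $N_T=\Omega(n/\varepsilon^2)$ on one of them. If $\mathcal F$ contains the constant function $4\varepsilon$, the same holds within the well-specified streams that have $T_\varepsilon=0$.*

*Proof.* Put $\delta=8\varepsilon$. Take a sequence of length $n$ that satisfies (1) at scale $\delta$, rescaled so that $f_i(z_i)=\delta$. At least $n/2$ indices $s$ satisfy $\sum_{i>s}f_i(z_s)^2\le2\delta^2$. Apply Lemma 1 to these indices with $\theta=1/16$. After renumbering, we have $m\ge n/128$ indices with

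$$\sum_{s<i}f_i(z_s)^2\le\frac{\delta^2}{16}\quad\text{for all }i,\qquad\qquad\sum_{i\ge s}f_i(z_s)^2\le3\delta^2\quad\text{for all }s. \tag{7}$$

Let $b=2\varepsilon$ if $\mathcal F$ contains the constant $4\varepsilon$, and let $b=0$ otherwise. The *null stream* shows $z_1,\dots,z_m$ in consecutive blocks of $h=\lfloor T/m\rfloor\ge T/(2n)$ rounds, and then repeats $z_m$. All its means equal $b$.

The streams $(i,+)$ and $(i,-)$ show the same instances through block $i$, and then repeat $z_i$. Their means are given by the functions $b\pm f_i/2$, which belong to $\mathcal F$. When $b=2\varepsilon$, the first part of (7) shows that all these streams have $T_\varepsilon=0$.

Let $\rho_i$ be the fraction of $+1$ predictions in block $i$. In that block, the mean is at least $2\varepsilon$ on stream $(i,+)$ and at most $-2\varepsilon$ on stream $(i,-)$. The regret assumption forces $\mathbb E\rho_i\ge3/4$ on the first and $\mathbb E\rho_i\le1/4$ on the second. So, through block $i$, one of these two runs is at total variation distance at least $1/4$ from the null run.

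Let $n_s$ be the expected number of queries in block $s$ of the null run. All means lie in $[-3/4,3/4]$, so a query at $z_s$ contributes divergence at most $f_i(z_s)^2$. Pinsker's inequality gives

$$\sum_{s\le i}n_sf_i(z_s)^2\ge\frac18 .$$

Summing over $i$ and using the second part of (7), we get $3\delta^2\sum_sn_s\ge m/8$. □

With $k=1$ and $\varepsilon_0=\varepsilon$, the sampler of Theorem 1 meets the regret assumption once $T/\ln^2T$ exceeds a constant times $d_\varepsilon^2/\varepsilon^2$. For such horizons, the label complexity of every symmetric convex class lies between

$$\Omega\Big(\frac{\dim(8\varepsilon)}{\varepsilon^2}\Big)\qquad\text{and}\qquad O\Big(\frac{(1+\dim(\varepsilon/28))\ln^2T}{\varepsilon^2}\Big).$$

In particular, it is $\widetilde\Theta(d/\varepsilon^2)$ for every norm on $\mathbb R^d$ when the instances range over the dual unit ball. A sparsity-promoting norm may reduce the mistakes in that setting, but it cannot reduce the worst-case number of queries by more than logarithmic factors.

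The second bound shows that (6) is tight. It uses nearly orthogonal vectors, as do Du et al. (2020) and Lattimore et al. (2020).

**Theorem 5.** *Let $\varepsilon\le1/10$, $d/\varepsilon^2\le N\le T$, and $24\,\varepsilon\ln T/\sqrt{d-1}\le\zeta\le\varepsilon$. If a sampler has $N_T\le N$ on all $(\varepsilon,\zeta)$-linear streams, then on one of them*

$$R_T=\Omega\Big(\frac d\varepsilon+\frac{\zeta^2dT}{\varepsilon^3N\ln T}\Big).$$

*Proof.* Set

$$n=\lceil96\varepsilon^2N\rceil,\qquad s=\frac{\zeta^2(d-1)}{64\,\varepsilon^2\ln T},\qquad\pi=\frac sn .$$

The assumptions give $n\le T$, $s\ge9\ln T$ and $\pi\le1/2$.

Draw $z_1,\dots,z_n$ uniformly from $\{-1,1\}^{d-1}$ and $\sigma_1,\dots,\sigma_n$ from the Bernoulli law of mean $\pi$, all independently. Block $i$ repeats the instance $(1,z_i)$ for $h=\lfloor T/n\rfloor$ rounds, with mean $\varepsilon(1-2\sigma_i)$. Any remaining rounds have instance $(1,0)$ and mean $\varepsilon$.

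Consider the vector

$$u=\Big(\varepsilon,\ -\frac{2\varepsilon}{d-1}\sum_i\sigma_iz_i\Big).$$

Its error on block $j$ is $\frac{2\varepsilon}{d-1}\big|\sum_{i\ne j}\sigma_iz_i^\top z_j\big|$. By the Chernoff bound, $\sum_i\sigma_i\le2s$ except with probability $e^{-s/3}\le T^{-3}$. On this event $\|u\|_2\le d$, and by Hoeffding's inequality the error on block $j$ exceeds $\zeta$ with probability at most

$$2\exp\Big(-\frac{\zeta^2(d-1)}{16\,\varepsilon^2s}\Big)=2T^{-4}.$$

The stream is thus $(\varepsilon,\zeta)$-linear except with probability $3T^{-3}$. In particular, the sampler makes at most $2N$ queries on average.

Let $n_i$ be the expected number of queries in block $i$ given $\sigma_i=0$. Then $\sum_in_i\le4N$, so at least half of the blocks have $n_i\le8N/n\le1/(12\varepsilon^2)$. Fix such a block. The instances and all earlier labels are independent of $\sigma_i$. Hence the runs through block $i$, given $\sigma_i=0$ and given $\sigma_i=1$, have divergence at most $6\varepsilon^2n_i\le1/2$ and total variation distance at most $1/2$.

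With $\rho_i$ the fraction of $+1$ predictions, the expected regret in this block is

$$\varepsilon h\Big((1-\pi)\,\mathbb E[1-\rho_i\mid\sigma_i=0]+\pi\,\mathbb E[\rho_i\mid\sigma_i=1]\Big)\ge\frac{\varepsilon h\pi}2. \tag{8}$$

The total is at least $\varepsilon Ts/(8n)$. The streams that are not $(\varepsilon,\zeta)$-linear account for at most $3\varepsilon T^{-2}$ of it. So some $(\varepsilon,\zeta)$-linear stream has regret at least $\varepsilon Ts/(16n)$, which gives the second term.

For the first term, draw $u$ uniformly from $\{-\varepsilon,\varepsilon\}^d$ and let $\Delta_t=u^\top x_t$. Show each basis vector $h=\lfloor1/(12\varepsilon^2)\rfloor$ times, and then repeat the last one. Inequality (8) holds for each of the $d$ blocks with $\pi=1/2$, so the regret is $\Omega(d/\varepsilon)$. □

## 8. Conclusions

On streams fixed in advance, the number of labels needed with a norm regularizer is its eluder dimension divided by the squared margin, up to logarithms and a constant in the scale. The same number suffices without a noise model, and the regret then grows with the model error at a rate that does not depend on the dimension.

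We leave two questions open. The first is which classes beyond Hilbert balls admit the guarantee of Theorem 1 in polynomial time. The second concerns adaptively chosen instances, for which fixed-design confidence widths such as those in our stages are no longer valid (Lattimore, 2023; see also Hu & Simchi-Levi, 2026).
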